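# Online Learning of Halfspaces with the Zero-One Loss: Beyond the Kernel Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how few mistakes an efficient online learner can make on an adversarial sequence on which some halfspace has only $N$ errors at margin $\gamma$. The Perceptron makes about $N/\gamma$. Birnbaum and Shalev-Shwartz [2012] saved a factor $\tau$ at a cost exponential in $\tau$, and asked whether their tradeoff can be improved. We show that it can. We give a deterministic algorithm that makes at most $N/(\gamma\tau)+\mathrm{poly}(\tau)\,\gamma^{-2}\log(1/\gamma)$ mistakes. For growing $\tau=\gamma^{-o(1)}$, its time per round is $\mathrm{poly}(1/\gamma)\exp(\tau^{o(1)})$. The time is polynomial up to $\tau=(\log\frac1\gamma)^{\Omega(\log\log\frac1\gamma)}$, a saving larger than every power of $\log(1/\gamma)$. The same saving follows for PAC learning with malicious noise, and for agnostic PAC learning, where convex surrogates over a fixed kernel provably cannot achieve it.

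## 1 Introduction

The Perceptron is efficient, needs only inner products, and works on arbitrary sequences of examples. Its weakness is noise: a single mislabeled example can cost it about $1/\gamma$ mistakes. This paper studies how much of that cost an efficient learner can avoid.

Let $\mathcal X$ be the unit ball of a Hilbert space whose inner products we can compute. In each round the learner sees $x_t\in\mathcal X$, predicts a label, and then sees the true label $y_t\in\{\pm1\}$. The sequence may be chosen adaptively. For $w\in\mathcal X$, let $N_\gamma(w)$ count the *margin errors* of $w$, namely the rounds with $y_t\langle w,x_t\rangle<\gamma$. We seek guarantees of the form

$$\#\text{mistakes}\ \le\ \alpha\,\min_{w\in\mathcal X}N_\gamma(w)+m. \tag{1}$$

A learner is *efficient* if both $m$ and its time per round are polynomial in $1/\gamma$. Following Birnbaum and Shalev-Shwartz [2012], we write $\tau=1/(\gamma\alpha)$ for the factor saved.

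Without a limit on runtime, a constant $\alpha$ is possible [Ben-David et al., 2009]. The Perceptron is efficient and has $\alpha=O(1/\gamma)$ [Gentile, 2003]. Birnbaum and Shalev-Shwartz ran the Perceptron with a fixed kernel and saved a factor of order $\tau$, with
$$m=\mathrm{poly}(1/\gamma)\cdot\exp\big(O(\tau\min\{\tau,\log(1/\gamma)\})\big).$$
This is efficient for $\tau=O(\sqrt{\log(1/\gamma)})$. They left open whether a better tradeoff exists.

Later work suggested that there was little room. Daniely et al. [2014] proved that even on i.i.d. data, an efficient learner that minimizes a convex surrogate over a kernel chosen in advance saves at most $\mathrm{polylog}(1/\gamma)$.

Our main result is an efficient, deterministic online learner that saves a superpolylogarithmic factor. It also improves the tradeoff beyond polynomial time. For every $\beta>0$, a saving of $\tau$ costs only $\mathrm{poly}(1/\gamma)\exp(O(\tau^\beta))$ time per round, for all $\tau$ up to a power of $1/\gamma$ that depends on $\beta$. Throughout this range the additive term is polynomial in $\tau$.

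The idea is as follows. A margin error is expensive only if $|\langle w,x_t\rangle|$ is at least about $1/\tau$. After a change of inner product, almost all such instances are correlated with one of $\mathrm{poly}(\tau)$ earlier instances, which we call landmarks. We would like to give them weight zero, but guessing all the relevant landmarks takes exponential time. We show that the landmarks' neighborhoods can be merged until each one meets few of those preceding it. The desired weight is then a short *sum* of terms, each mentioning few landmarks. The learner controls all possible terms separately, so it never has to guess the sum.

### 1.1 Additional related work

Long and Servedio [2011] were the first to save a factor of $\sqrt{\log(1/\gamma)}$, in the malicious noise model. In the agnostic PAC model, Shalev-Shwartz et al. [2011] match the optimal margin error in time exponential in $\tilde O(1/\gamma)$. Diakonikolas et al. [2019] give a proper learner whose time is exponential in $\tilde O(\tau^2)$. Daniely [2016] rules out efficient constant-factor approximation, assuming that random XOR formulas are hard to refute.

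Recent work goes beyond polynomial regression for other classes. Diakonikolas et al. [2025] learn disjunctions agnostically by adapting to the marginal distribution. Esfandiari and Hajiaghayi [2026] learn halfspaces on the Boolean cube agnostically in subexponential time. Both assume i.i.d. examples and measure complexity by the dimension.

Several of our tools are standard. The change of inner product is that of the second-order Perceptron [Cesa-Bianchi et al., 2005]. The prediction rule is a potential-based forecaster [Cesa-Bianchi and Lugosi, 2006]. Features built from landmarks appear in Balcan and Blum [2006], and we select landmarks with the hash functions of Carter and Wegman [1979]. The merging step follows the superclustering idea of Elkin and Peleg [2004].

## 2 Main Results

Fix $\gamma\in(0,1)$ and $\tau\ge2$, and let $s=\lceil100\tau\rceil$. Let $J$ be an integer such that

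$$1\le J\le\log_2\tau\qquad\text{and}\qquad s^{9\cdot3^J}\le1/\gamma. \tag{2}$$

Define
$$m=\left\lceil \frac{s^{82}\ln(1/\gamma)}{\gamma^{2}}\right\rceil,\qquad u=\gamma m,\qquad \theta=\frac{u}{s^{32}},\qquad b=\lceil s^{10/J}\rceil,\qquad D=s^{17\cdot3^J}.$$
We have not optimized the exponents.

The algorithm works in *epochs*. It discards every example that it predicts correctly, and it restarts after $m$ mistakes. Within an epoch we number only the mistakes. Thus, when $t-1$ examples are stored, the incoming instance is provisionally called $x_t$. Everything defined below for round $t$ depends only on $x_1,\dots,x_t$.

**Links.** Let $A_t=I+\frac1{\tau u}\sum_{i\le t}x_ix_i^\top$. Rounds $i<t$ are *linked* if
$$|\langle x_i,A_t^{-1}x_t\rangle|\ge\frac1{8s^2}.$$

**Landmarks.** Fix a prime $p\in[m,2m]$ and let $n=\lceil2s^7/\gamma\rceil$, so that $n\le p$. A *seed* is a pair $(g,h)$ with $1\le g<p$ and $0\le h<p$. Its set of *landmarks* is
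$$Z=\{i\in[m]:(gi+h)\bmod p<n\},$$
and $|Z|\le n$. The following construction is carried out for every seed in parallel.

Let $\Gamma_t$ be the set of landmarks $i<t$ linked to $t$. Round $t$ is *crowded* if $|\Gamma_t|>s^{13}$.

**Levels.** Put $S_t^0=\emptyset$ if $t$ is crowded and $S_t^0=\Gamma_t$ otherwise. For levels $a=0,\dots,J-1$, define recursively a symmetric relation on $Z$ and a larger set:
$$c\sim_t^ac'\iff c=c'\ \text{ or }\ |\{i<t:\ c,c'\in S_i^a\}|\ge\theta,$$
$$S_t^{a+1}=\{c\in Z:\ c\sim_t^ac'\text{ for some }c'\in S_t^a\}.$$
The sets $S_t^a$ grow with $a$, and the relations grow with both $a$ and $t$. Each landmark keeps a list of its $\sim_t^{J-1}$-neighbors, starting with itself. New neighbors are appended, so positions in the list never change.

**Features.** The family $\mathcal F$ consists of the constant $1$ and, for each seed, the following $\{0,1\}$-valued functions of $t$:

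- the indicator that $t$ is not crowded;
- for each $c\in Z$, each level $a$, and each list of at most $Jb$ pairs $(a_k,j_k)$ with $a_k$ a level and $j_k\in[D]$, the function
$$\mathbf 1[c\in S_t^a]\ \prod_k\mathbf 1\big[\text{entry } j_k\text{ of the list of }c\text{ is not in }S_t^{a_k}\big]. \tag{3}$$

A factor that refers to an entry not yet present equals $1$.

**Prediction.** Let $\mu=\sqrt{\ln(2|\mathcal F|)/m}$ and $v_\phi=\sum_{i<t}\phi(i)y_ix_i$. Omitting terms with $v_\phi=0$, the algorithm predicts

$$\mathrm{sign}\left(\sum_{\phi\in\mathcal F}\phi(t)\,\frac{\sinh(\mu\|v_\phi\|)}{\|v_\phi\|}\,\langle v_\phi,x_t\rangle\right). \tag{4}$$

We count an inner product or an elementary real operation as one step.

**Theorem 1** *Assume (2), and let $\alpha=1/(\gamma\tau)$ and $Q=18J\,3^J\,b\ln s$. The algorithm takes time $\mathrm{poly}(1/\gamma)\,e^Q$ per round and satisfies Equation (1) on every sequence. It also satisfies Equation (1) on every interval of rounds, against the best $w$ for that interval, with $2m$ in place of $m$.*

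Our first corollary concerns polynomial time.

**Corollary 2** *There is a constant $c>0$ such that, for all sufficiently small $\gamma$, an efficient deterministic algorithm satisfies Equation (1) with*
$$\alpha=\frac{1/\gamma}{(\ln\frac1\gamma)^{c\ln\ln\frac1\gamma}}\qquad\text{and}\qquad m=\gamma^{-2-o(1)}.$$

**Proof** Take $\ln\tau=c(\ln\ln\frac1\gamma)^2$ and $J=\lfloor\sqrt{\log_2\tau}\rfloor$. Both $Q$ and $9\cdot3^J\ln s$ are $2^{O(\sqrt{\log\tau})}$, so both are at most $\ln(1/\gamma)$ if $c$ is small. Hence (2) holds and $e^Q\le1/\gamma$. ∎

The additive term is nearly optimal, since $\Omega(\gamma^{-2})$ mistakes are needed even without noise. The second corollary lowers the power of $\tau$ in the exponent of the tradeoff to any positive constant.

**Corollary 3** *For every $\beta\in(0,1)$ there is $\kappa=2^{-O(1/\beta)}$ with the following property. For all $2\le\tau\le\gamma^{-\kappa}$, Equation (1) is achievable with $\alpha=1/(\gamma\tau)$ and $m=\mathrm{poly}(\tau)\,\gamma^{-2}\log(1/\gamma)$, in time $\mathrm{poly}(1/\gamma)\exp(O_\beta(\tau^\beta))$ per round.*

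**Proof** Let $J_0=\lceil11/\beta\rceil$, $\kappa=1/(72\cdot3^{J_0})$, and $J=\min\{J_0,\lfloor\log_2\tau\rfloor\}$. Since $s\le\tau^8$, (2) holds. If $J=J_0$, then $Q=O_\beta(\tau^{10\beta/11}\log\tau)$. Otherwise $\tau$, and hence $Q$, is bounded in terms of $\beta$. ∎

## 3 Proofs

We first count the features. There are at most $4m^2$ seeds, and the number of lists in (3) is at most $(JD+1)^{Jb}\le e^Q$. Therefore
$$2|\mathcal F|\le 2+8m^2(1+mJe^Q)\le m^5e^Q.$$
By (2) we have $m\le\gamma^{-7}$. Also $Q\le s^{14}$, because $18J\le s$, $3^J\le s^2$, $b\le s^{10}$ and $\ln s\le s$. Hence $\ln(2|\mathcal F|)\le s^{15}\ln(1/\gamma)$, and the choice of $m$ gives

$$2\sqrt{m\ln(2|\mathcal F|)}\le u/s^{33}\qquad\text{and}\qquad\mu\le1/2. \tag{5}$$

The proof has two parts. The first says that on the algorithm's mistakes, the labels have almost no linear correlation with the instances selected by any feature.

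**Lemma 4** *In every completed epoch,*
$$\Big\|\sum_{i\le t}\phi(i)y_ix_i\Big\|\le\frac u{s^{33}}\qquad\text{for all }\phi\in\mathcal F\text{ and }t\le m. \tag{6}$$

**Proof** The function $f(v)=\cosh(\mu\|v\|)$ is smooth. Its Hessian has eigenvalues $\mu^2\cosh(\mu\|v\|)$ and $\mu\sinh(\mu\|v\|)/\|v\|$, both at most $\mu^2f(v)$. Within distance $1$ of $v$, the value of $f$ is at most $e^\mu f(v)\le2f(v)$. So for $\|x\|\le1$,
$$f(v+x)\le(1+\mu^2)f(v)+\langle\nabla f(v),x\rangle.$$
Apply this with $v=v_\phi$ and $x=\phi(t)y_tx_t$, and sum over $\phi$. The gradient terms add up to $\mu y_t$ times the score in (4), and this product is nonpositive on a mistake. Thus $\sum_\phi f(v_\phi)\le|\mathcal F|e^{\mu^2m}$ throughout the epoch. Since $f(v)\ge\frac12e^{\mu\|v\|}$, we get $\|v_\phi\|\le2\sqrt{m\ln(2|\mathcal F|)}$. Now use (5). ∎

The second part says that no halfspace fits such a sequence well.

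**Proposition 5** *If $(x_1,y_1),\dots,(x_m,y_m)$ satisfies (6), then every $w\in\mathcal X$ has at least $\tau u=m/\alpha$ margin errors on it.*

Theorem 1 follows from these two statements. Each completed epoch contains $m$ mistakes and at least $m/\alpha$ margin errors of every $w$. A prefix of the sequence has at most one incomplete epoch, and an interval has at most two.

For the runtime, let $G$ be the Gram matrix of $x_1,\dots,x_t$. The numbers $\langle x_i,A_t^{-1}x_t\rangle$ are entries of $G(I+G/(\tau u))^{-1}$, and every $v_\phi$ is a combination of stored instances. A round therefore takes time $\mathrm{poly}(m)\,|\mathcal F|\le\mathrm{poly}(1/\gamma)\,e^Q$.

It remains to prove Proposition 5.

### 3.1 The levels stay small

The following bounds hold for every sequence and every seed. Let $\Pi_a=s^{51(3^a-1)/2}$, so that $\Pi_0=1$ and $\Pi_{a+1}=s^{51}\Pi_a^3$.

**Lemma 6** *For every level $a$:*

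1. *each set $S_t^a$ has at most $s^{13}\Pi_a$ elements;*
2. *each landmark belongs to $S_t^a$ for at most $s^5u\,\Pi_a$ rounds $t$;*
3. *at all times, each landmark has at most $s^{51}\Pi_a^2$ neighbors under $\sim_t^a$.*

*In particular, every list has length at most $D$. Furthermore, at most $3m/s$ rounds are crowded.*

**Proof** By the Sherman–Morrison formula,
$$A_{t-1}^{-1}-A_t^{-1}=\frac{A_t^{-1}x_tx_t^\top A_t^{-1}}{\tau u-\langle x_t,A_t^{-1}x_t\rangle},$$
and the denominator lies in $(0,\tau u]$. Summing over $t$ gives $\sum_t\langle x_i,A_t^{-1}x_t\rangle^2\le\tau u$ for each $i$. Hence each round is linked to at most $64s^4\tau u\le s^5u$ later rounds.

This proves item 2 for $a=0$, and item 1 holds there by definition. It also gives $\sum_t|\Gamma_t|\le ns^5u\le3s^{12}m$, which bounds the number of crowded rounds.

Suppose items 1 and 2 hold at level $a$. Every neighbor of $c$ other than $c$ shares at least $\theta$ of the sets $S_t^a$ with it. So the number of neighbors is at most
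$$1+\frac{s^5u\,\Pi_a\cdot s^{13}\Pi_a}{\theta}=1+s^{50}\Pi_a^2\le s^{51}\Pi_a^2,$$
which is item 3. Passing to level $a+1$ multiplies the bounds in items 1 and 2 by at most this number. Finally, $s^{51}\Pi_{J-1}^2=D$. ∎

### 3.2 Few landmarks cover the expensive rounds

From now on, assume for contradiction that (6) holds and that some $w\in\mathcal X$ has fewer than $\tau u$ margin errors. Put $z_t=y_t\langle w,x_t\rangle\in[-1,1]$. The constant feature gives $\sum_tz_t\le u$, and fewer than $\tau u$ of the $z_t$ are negative. Therefore

$$\sum_t|z_t|\le3\tau u,\qquad\text{and hence}\qquad\langle w,A_tw\rangle\le4\ \text{ for all }t. \tag{7}$$

Call $t$ *heavy* if $|z_t|\ge1/s$, and let $H$ be the set of heavy rounds. By (7), $|H|\le s^2u$.

**Lemma 7** *A set of heavy rounds, no two of which are linked, has size at most $8s^2$.*

**Proof** Let the rounds be $t_1<\dots<t_q$. Define
$$r_k=\sum_{l\le k}\mathrm{sign}(\langle w,x_{t_l}\rangle)\,x_{t_l},\qquad e_k=\langle r_k,A_{t_k}^{-1}r_k\rangle,\qquad e_0=0.$$
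The operators $A_t^{-1}$ decrease with $t$ and are at most $I$. Since no two of the rounds are linked, $e_k\le e_{k-1}+2(k-1)/(8s^2)+1$. Thus $e_q\le q+q^2/(8s^2)$. By Cauchy–Schwarz and (7),
$$\frac{q^2}{s^2}\le\langle w,r_q\rangle^2\le4e_q\le4q+\frac{q^2}{2s^2},$$
so $q\le8s^2$. ∎

**Lemma 8** *For some seed, the set $C=Z\cap H$ has size at most $s^{10}$, and at most $4u/s$ heavy rounds $t$ have $\Gamma_t\cap C=\emptyset$.*

**Proof** First consider the heavy rounds that are linked to fewer than $u/s^4$ earlier heavy rounds. Color them greedily in order of time, so that linked rounds get different colors. This uses at most $2u/s^4$ colors. By Lemma 7, there are at most $16u/s^2\le u/s$ such rounds.

Now choose the seed uniformly at random. Each round lies in $Z$ with probability $\pi=n/p$, and $s^7\le\pi u\le3s^7$. Two distinct rounds are hashed to a uniformly random pair of distinct residues, so their membership indicators have nonpositive covariance.

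Let $t$ be linked to $d\ge u/s^4$ earlier heavy rounds. By Chebyshev's inequality, the probability that none of them lies in $Z$ is at most $1/(\pi d)\le s^{-3}$. So the expected number of such heavy $t$ with $\Gamma_t\cap C=\emptyset$ is at most $u/s$. Also, $\mathbb E|C|=\pi|H|\le3s^9$. By Markov's inequality, for some seed these two quantities are at most $3u/s$ and $9s^9\le s^{10}$, respectively. ∎

Fix this seed and this set $C$. They may depend on $w$ and on the whole sequence, because (6) covers the features of all seeds.

### 3.3 Proof of Proposition 5

We construct weights $W_t$ and bound $\sum_tW_tz_t$ from both sides.

**Phases and irregular rounds.** Divide $[m]$ into maximal intervals, called *phases*, on which none of the $J$ relations $\sim_t^a$ changes on $C$. The relations only grow, so there are at most $1+J|C|^2/2\le s^{21}$ phases.

Call $t$ *regular* if, at every level $a$, any two elements of $C\cap S_t^a$ are related by $\sim_t^a$. A given pair violates this at a given level at most $\lceil\theta\rceil\le2\theta$ times. Hence at most $s^{21}\theta=u/s^{11}$ rounds are irregular.

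**Merging.** Fix a phase, and write $\sim^a$ for its relations on $C$. Start with $C_0=C$. For $a=0,\dots,J-1$, initialize $L_a=C_a$ and $C_{a+1}=\emptyset$. While some $c\in C$ has more than $b$ neighbors in $L_a$ under $\sim^a$, add $c$ to $C_{a+1}$ and delete those neighbors from $L_a$. At the end,

$$\text{every }c\in C\text{ has at most }b\text{ neighbors in }L_a\text{ under }\sim^a. \tag{8}$$

We have $|C_{a+1}|\le(|C_a|-|L_a|)/(b+1)$. It follows that $\sum_a|L_a|\le|C|\le s^{10}$. It also follows that $C_J=\emptyset$, since $(b+1)^J>s^{10}$.

Let $\mathcal L=\{(a,c):c\in L_a\}$, and call $(a,c)\in\mathcal L$ *active* in round $t$ if $c\in S_t^a$. For $t$ in the phase,

$$S_t^0\cap C\ne\emptyset\ \Longrightarrow\ \text{some pair in }\mathcal L\text{ is active}. \tag{9}$$

Indeed, suppose $c\in C_a\cap S_t^a$. Either $c\in L_a$, or $c$ was deleted by a neighbor $c'\in C_{a+1}$, and then $c'\in S_t^{a+1}$. Repeating this step must end in the first case, because $C_J=\emptyset$.

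**The weights.** Fix a total order $\prec$ on $\mathcal L$ in which higher levels come first. For $t$ in the phase, define

$$W_t=\mathbf 1[t\text{ is not crowded}]-\sum_{(a,c)\in\mathcal L}\mathbf 1[c\in S_t^a]\prod_{\substack{(a',c')\prec(a,c)\\ c'\sim^{a'}c}}\mathbf 1[c'\notin S_t^{a'}]. \tag{10}$$

In every round, $|W_t|\le s^{10}$.

Suppose $t$ is regular and two pairs $(a',c')\prec(a,c)$ are both active. Since $a'\ge a$, both $c$ and $c'$ lie in $S_t^{a'}$, so $c'\sim^{a'}c$. The term of $(a,c)$ in (10) therefore vanishes. Thus the first active pair contributes $1$ to the sum and all other pairs contribute $0$. In a crowded round no pair is active. We conclude that on regular rounds

$$W_t=\mathbf 1[t\text{ is not crowded and no pair is active}]. \tag{11}$$

**Upper bound.** By (8), each product in (10) has at most $Jb$ factors. Each $c'$ in it satisfies $c'\sim^{J-1}c$, so throughout the phase $c'$ occupies a fixed position in the list of $c$. By Lemma 6, this position is at most $D$. Hence on the phase, each term of the sum coincides with a single feature of the form (3).

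So $W_t$ is a signed sum of at most $s^{11}$ features on each phase. By (6), the sum of $\phi(t)z_t$ over any interval has absolute value at most $2u/s^{33}$. Summing over features and phases,

$$\sum_tW_tz_t\le s^{21}\cdot s^{11}\cdot\frac{2u}{s^{33}}=\frac{2u}s. \tag{12}$$

**Lower bound.** By Lemma 6 and (2), the number of rounds with an active pair is at most $|C|\,s^5u\,\Pi_{J-1}\le m/s$. There are at most $3m/s$ crowded rounds, $m/s$ irregular rounds, and $m/s$ margin errors. All other rounds have $W_t=1$ and $z_t\ge\gamma$. There are at least $m/2$ of them, so they contribute at least $u/2$.

By (11), negative contributions have only three sources.

- Irregular rounds contribute at least $-s^{10}\cdot u/s^{11}=-u/s$.
- Regular margin errors that are not heavy contribute at least $-\tau u/s\ge-u/100$.
- A regular heavy round with $W_t=1$ is not crowded, so $\Gamma_t\cap C=\emptyset$ by (9). By Lemma 8, these rounds contribute at least $-4u/s$.

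Since $s\ge200$,
$$\sum_tW_tz_t\ge\frac u2-\frac u{100}-\frac{5u}s>\frac{2u}s.$$
This contradicts (12) and proves Proposition 5. ∎

## 4 Extension to other learning models

Both extensions use a standard online-to-batch conversion (see Littlestone [1989], Cesa-Bianchi et al. [2004]). Run the algorithm of Theorem 1 on $T$ examples. Here $t$ counts all rounds. Let $h_t$ be the classifier held before round $t$, and output the majority vote $h$ of $h_1,\dots,h_T$. Writing $L_{01}$ for the error rate, we have $L_{01}(h)\le\frac2T\sum_tL_{01}(h_t)$.

Let $X_t\in\{0,1\}$ be an adapted sequence with conditional means $p_t$. Then $\mathbb E[e^{-X_t}\mid\text{past}]\le e^{-p_t/2}$ and $\mathbb E[e^{X_t}\mid\text{past}]\le e^{2p_t}$. With $\ell=\ln(2/\delta)$, Markov's inequality shows that each of

$$\sum_tp_t\le2\sum_tX_t+2\ell,\qquad\qquad\sum_tX_t\le2\sum_tp_t+\ell \tag{13}$$

holds with probability at least $1-\delta/2$.

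### 4.1 Agnostic PAC learning

Here the examples are i.i.d. from an arbitrary distribution. Let $L_\gamma(w)=\mathbb P[y\langle w,x\rangle\le\gamma]$.

**Theorem 9** *Assume (2), fix $w\in\mathcal X$, and let $T\ge4(m+(\alpha+1)\ell)/\epsilon$. With probability at least $1-\delta$,*
$$L_{01}(h)\le8\alpha L_\gamma(w)+\epsilon.$$

**Proof** Apply the first inequality in (13) to the algorithm's mistakes and the second to the margin errors of $w$. Together with Theorem 1, this gives
$$\sum_tL_{01}(h_t)\le2\alpha\big(2TL_\gamma(w)+\ell\big)+2m+2\ell.$$
Multiply by $2/T$. ∎

With the parameters of Corollary 2, this ratio is below the lower bound of Daniely et al. [2014]. Their bound does not apply here, because our features are built from the data.

### 4.2 PAC learning with malicious noise

In the model of Valiant [1985], clean examples are drawn from a distribution on which some $w\in\mathcal X$ has $y\langle w,x\rangle\ge\gamma$ almost surely. In each round, independently with probability $\eta$, an adversary who has seen the history supplies an arbitrary example instead. The error rate is measured on the clean distribution.

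**Theorem 10** *Assume (2), let $\epsilon\in(0,1)$, and let $T\ge16(m+(\alpha+1)\ell)/\epsilon$. If $\eta\le\epsilon\gamma\tau/32$, then $L_{01}(h)\le\epsilon$ with probability at least $1-\delta$.*

**Proof** The conditional probability of a mistake in round $t$ is at least $(1-\eta)L_{01}(h_t)\ge L_{01}(h_t)/2$. The conditional probability of a margin error of $w$ is at most $\eta$. By (13) and Theorem 1,
$$L_{01}(h)\le\frac8T\big(\alpha(2\eta T+\ell)+m+\ell\big)\le16\alpha\eta+\frac\epsilon2\le\epsilon.\qquad∎$$

Thus polynomial time suffices for noise rate $\epsilon\gamma(\log\frac1\gamma)^{\Omega(\log\log\frac1\gamma)}$. The rate of Long and Servedio [2011] is of order $\epsilon\gamma\sqrt{\log(1/\gamma)}$.

## 5 Summary and Open Problems

An efficient learner can beat the Perceptron's factor of $1/\gamma$ by more than any polylogarithm. It can do so deterministically, in any dimension, against an adaptive adversary, and with a nearly optimal additive term. The result is asymptotic, and our constants are far too large for practical use.

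We did not obtain $\alpha=\gamma^{-1+c}$ in polynomial time for any constant $c>0$. Our method stops short because each level of merging cubes the bound on the size of a neighborhood, which leaves room for only $O(\log\log\frac1\gamma)$ levels. Our theorem also does not cover $\alpha$ far below $1/\gamma$. It would be interesting to improve the online tradeoff in that range, and to learn whether the online model is ever computationally harder than the i.i.d. model for this problem.
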